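# HOW MUCH MEMORY DOES A ROLLING HORIZON NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-period optimization problems are often solved on a moving window of $\mu$ periods. Glomb, Liers and Rösel assume that the start state affects the optimal value of every window by a factor of at most $1+\varepsilon$, and they obtain solutions within this factor of the optimum. Their algorithms carry information from one iteration to the next. We ask how much of it can be dropped. We consider all deterministic rules that see only the current state, the window and one of $K$ memory states, and we measure their long-run ratio on sequences with bounded costs. Let $d$ be the largest divisor of $\mu$ with $d\le K$. For $\varepsilon\le 1/(4K\mu)$, the best possible ratio is exactly
$$\frac{(1+\varepsilon)^2}{1+\varepsilon d/\mu}.$$
The upper bound holds for every $\varepsilon>0$ and comes from a new rule that puts a price on the end point of the horizon. Also for every $\varepsilon>0$, the ratio $1+\varepsilon$ is attainable if and only if $K\ge\mu$. Without memory, the optimal error is $(2-o(1))\varepsilon$ as $\varepsilon\to0$ and $\mu\to\infty$.

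**Keywords.** Rolling horizon, time decomposition, worst-case analysis, finite memory, lower bounds

## 1. Introduction

A rolling-horizon procedure repeatedly solves a model of the next few periods and implements its first decision. In its classical form it remembers nothing: the decision depends on the present state and the present forecast alone. Such a procedure can be restarted at any time, and it treats equal situations equally.

It can also fail badly. Glomb et al. (2022) study general sequences of coupled problems in which the worst and the best start state of any $\mu$-period window lead to optimal values within a factor $1+\varepsilon$. They show that the classical procedure can be far from optimal even for small $\varepsilon$, because it keeps postponing a profitable action. They then prove the ratio $1+\varepsilon$ for two other methods. One decomposes time into blocks of length $\mu$, and the other adds a safeguarding constraint for each block to the rolling horizon. Both keep track of the position within the block.

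A similar picture is known in economic model predictive control. Müller and Grüne (2016) exhibit endless waiting and cure it by implementing several steps at a time, which again requires a counter. Schwenkel et al. (2024a,b) avoid the counter by discounting the costs within the window. They prove asymptotic optimality for time-invariant systems with an optimal periodic orbit, under dissipativity and controllability assumptions. For problems with switching costs, Lin et al. (2012) and Lin et al. (2020) obtain ratios $1+O(1/\mu)$ under structural assumptions, by averaging or randomizing over the offsets of a block decomposition.

Memory has also been studied as a resource of online algorithms, see Ben-David and Borodin (1994). Closest in spirit to our question is the work of Pacut et al. (2021), who compare algorithms with and without a clock. Their algorithms see a bounded part of the past, but neither their own state nor a forecast. To our knowledge, it was open whether some memoryless rule matches the guarantee of Glomb et al. (2022) under their assumption.

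We show that none does, and we quantify the loss. For sequences with bounded costs, let $R(\mu,K,\varepsilon)$ be the best long-run ratio of a deterministic rule with $K$ memory states. Let $d$ be the largest divisor of $\mu$ not exceeding $K$. We prove the following for all $\mu\ge2$, $K\ge1$ and $\varepsilon>0$.

- $R(\mu,K,\varepsilon)\le(1+\varepsilon)^2/(1+\varepsilon d/\mu)$ (Theorem 1).
- Equality holds if $\varepsilon\le1/(4K\mu)$ (Theorem 2).
- $R(\mu,K,\varepsilon)=1+\varepsilon$ if and only if $K\ge\mu$ (Theorem 3).
- $R(\mu,K,\varepsilon)\ge1+2\varepsilon-6K^2\varepsilon^2-3K\varepsilon/\mu$ (Theorem 3).

The lower bounds do not restrict the form or the running time of a rule. For $K=1$ they cover all terminal costs, terminal constraints, discounts and tie-breaking conventions that are computed from the current state and window. In the range of Theorem 2, the best use of memory is to count periods modulo a divisor of $\mu$. For prime $\mu$ in this range, $\mu-1$ memory states are worth no more than one.

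Section 2 introduces the model. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Section 5 discusses what remains open.

## 2. A framework for rolling-horizon rules with limited memory

We use the setting of Glomb et al. (2022) for infinite sequences $(P_t)_{t\ge0}$. A feasible solution of the single-period problem $P_t$ consists of a start state $\xi_t\in\Xi_t$, a decision $x_t$ and an end state $\vartheta_t\in\Theta_t$. It costs $f_t(x_t)$. Consecutive periods are coupled by $\xi_{t+1}=\vartheta_t$. Four basic assumptions are made.

**(A1)** $\Theta_t\subseteq\Xi_{t+1}$ for all $t$.

**(A2)** All costs are non-negative.

**(A3)** $P_t$ is feasible for every start state in $\Xi_t$.

**(A4)** Every problem over finitely many consecutive periods attains its optimum, both with a free and with a fixed start state.

For $a\le b$, let $v_{a,b}(\xi)$ be the optimal cost of the periods $a,\dots,b-1$ from the start state $\xi\in\Xi_a$, with $v_{a,a}=0$. We write
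$$\underline v_{a,b}=\inf_{\xi\in\Xi_a}v_{a,b}(\xi),\qquad \overline v_{a,b}=\sup_{\xi\in\Xi_a}v_{a,b}(\xi).$$
Throughout, $\mu\ge2$, $\varepsilon>0$ and $\lambda:=1+\varepsilon$. The central assumption of Glomb et al. (2022) reads as follows.

**(A5)** $\overline v_{t,t+\mu}\le\lambda\,\underline v_{t,t+\mu}$ for all $t$.

We are interested in long-run behavior. The last assumption makes the two ends of a long planning interval negligible.

**(A6)** All single-period costs are bounded by some constant $C$, and $\underline v_{0,T}\to\infty$ as $T\to\infty$.

A sequence is *admissible* if it satisfies (A1)–(A6).

**Definition 1.** A *$K$-state rule* has a set of $K$ memory states, one of which is initial. In period $t$, it applies a fixed map to its memory state, the start state $\xi_t$ and the data of $P_t,\dots,P_{t+\mu-1}$. The map returns a feasible solution of $P_t$ starting in $\xi_t$, and the next memory state. It may depend on $\mu$ and $\varepsilon$, but the index $t$ is not one of its arguments.

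The *ratio* of a rule is the supremum of
$$\limsup_{T\to\infty}\ \frac{\sum_{t<T}f_t(x_t)}{\underline v_{0,T}}$$
over all admissible sequences and all $\xi_0\in\Xi_0$. We denote the infimum of the ratios of all $K$-state rules by $R(\mu,K,\varepsilon)$.

The classical rolling horizon is a $1$-state rule. Block decomposition is a $\mu$-state rule: it stores $t\bmod\mu$ and re-solves the remainder of the current block. The safeguarded method also stores the remaining budget of the block.

In all our examples, each period has finitely many states and transitions, and every state has an outgoing transition. The decision is the choice of a transition, which has a non-negative cost. Hence (A1)–(A4) hold. The first example uses the standard device of hiding information just behind the window. It shows that no amount of memory gives a ratio below $\lambda$.

**Example 1.** Take such a sequence that is admissible, has costs at most $C$, and has two marked start states, called *good* and *bad*. We put a *prelude* of $\mu+1$ periods in front of it. Period $0$ has a single start state and offers two lanes. In the periods $1,\dots,\mu-1$ the lane cannot be changed. In period $\mu$, one lane leads to the good state and the other to the bad state. Every transition of the prelude costs $\Gamma:=\mu C/\varepsilon$.

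If a window contains $i\ge1$ periods of the prelude, all its solutions cost between $i\Gamma$ and $i\Gamma+\mu C\le\lambda i\Gamma$. So the extended sequence is admissible. The lane is chosen before period $\mu$ is visible. For any given rule, we can therefore let its lane lead to the bad state, while the other lane leads to the good state.

Now let the good and the bad state begin two separate infinite paths, with costs $1$ and $\lambda$ per period. This gives $R(\mu,K,\varepsilon)\ge\lambda$ for every $K$.

## 3. Solving problem sequences with a priced horizon

Block decomposition works because it aims at the same end point for $\mu$ consecutive periods. A rule with little memory cannot store that point. We let it choose the end point afresh in each period, at prices that make a change of mind affordable. The prices rest on two inequalities.

**Lemma 1.** *For $a\le b\le c$,*
$$\overline v_{a,b}+\underline v_{b,c}\le\overline v_{a,c},\qquad \underline v_{a,c}\le\underline v_{a,b}+\overline v_{b,c}.\tag{1}$$

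*Proof.* Splitting a solution at time $b$, or extending one from time $b$, gives
$$v_{a,b}(\xi)+\underline v_{b,c}\le v_{a,c}(\xi)\le v_{a,b}(\xi)+\overline v_{b,c}.$$
Take the supremum over $\xi$ in the first inequality and the infimum in the second. □

Let $d$ divide $\mu$. Put $n=\mu/d$ and $\kappa=\lambda/(\lambda+n-1)$. For a multiple $t$ of $d$, the candidate end points are $G_t=\{t,t+d,\dots,t+\mu-d\}$. The price of $s\in G_t$ is
$$p_t(s)=\kappa\Big(\sum_{r\in G_t,\ r>s}\underline v_{s,r}-\sum_{r\in G_t,\ r<s}\overline v_{r,s}\Big).\tag{2}$$

> **Algorithm 1** Rolling horizon with priced end point
>
> MEMORY: A counter $c\in\{0,\dots,d-1\}$, initially $0$.
>
> In period $\tau$, with start state $\xi_\tau$:
> 1. Let $t'=\tau+d-c$.
> 2. Choose $s\in G_{t'}$ minimizing $v_{\tau,s}(\xi_\tau)+p_{t'}(s)$.
> 3. Implement the first period of a solution attaining $v_{\tau,s}(\xi_\tau)$.
> 4. Set $c\leftarrow(c+1)\bmod d$.

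All points of $G_{t'}$ lie in $\{\tau+1,\dots,\tau+\mu\}$, and only their positions relative to $\tau$ are used. With any fixed tie-breaking, Algorithm 1 is therefore a $d$-state rule. We analyze it by a potential function argument.

**Theorem 1.** *Let $d$ divide $\mu$, and let $\rho=(1+\varepsilon)^2/(1+\varepsilon d/\mu)$. On every admissible sequence and for every $T$, Algorithm 1 satisfies*
$$\sum_{t<T}f_t(x_t)\le\rho\,\underline v_{0,T}+(\rho+2\lambda)\mu C.$$
*In particular, $R(\mu,K,\varepsilon)\le\rho$ whenever $K\ge d$.*

*Proof.* For multiples $t$ of $d$, define
$$H_t=\min_{s\in G_t}\{v_{t,s}(\xi_t)+p_t(s)\}.$$
Fix such a $t$. For $t\le\tau\le t+d$, let
$$J_\tau=\min_{s\in G_{t+d}}\{v_{\tau,s}(\xi_\tau)+p_{t+d}(s)\}.$$
For $\tau<t+d$, the remainder of the solution chosen in period $\tau$ is a candidate for $J_{\tau+1}$. Thus $f_\tau(x_\tau)+J_{\tau+1}\le J_\tau$. Since $J_{t+d}=H_{t+d}$, we obtain
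$$\sum_{\tau=t}^{t+d-1}f_\tau(x_\tau)+H_{t+d}\le J_t.\tag{3}$$

Write $z=\underline v_{t,t+\mu}$. We claim that
$$J_t\le H_t+\kappa\lambda z.\tag{4}$$
Let $s$ attain $H_t$. The set $G_{t+d}$ arises from $G_t$ by replacing $t$ with $t+\mu$.

If $s>t$, we keep $s$ as the end point. By (1) and (A5), its price changes by
$$p_{t+d}(s)-p_t(s)=\kappa(\overline v_{t,s}+\underline v_{s,t+\mu})\le\kappa\,\overline v_{t,t+\mu}\le\kappa\lambda z.$$

If $s=t$, then $H_t=p_t(t)$, and we use the end point $t+\mu$. Again by (1) and (A5),
$$J_t-H_t\le\overline v_{t,t+\mu}-\kappa\sum_{r\in G_t\setminus\{t\}}(\underline v_{t,r}+\overline v_{r,t+\mu})\le\big(\lambda-\kappa(n-1)\big)z=\kappa\lambda z.$$
This proves (4).

Now sum (3) and (4) over all multiples $t<T$ of $d$. The corresponding windows form $n$ families of disjoint windows, all contained in the first $T+\mu$ periods. Hence
$$\sum_t\underline v_{t,t+\mu}\le n\,\underline v_{0,T+\mu}\le n(\underline v_{0,T}+\mu C).$$
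All prices have absolute value at most $\kappa(n-1)\mu C\le\lambda\mu C$. The same holds for $H_t$, because $\min_s p_t(s)\le H_t\le p_t(t)$. Finally, $n\kappa\lambda=\lambda^2/(1+\varepsilon/n)=\rho$. □

For $d=\mu$, Algorithm 1 is block decomposition. For $d=1$, it has no memory and its ratio is below $(1+\varepsilon)^2$.

## 4. Bounding the quality of all rules with $K$ memory states

The instances consist of rounds that are slightly longer than the window. At the start of a round, the rule stands at a hub and picks one of $\mu$ options. Option $j$ is the cheapest if costs are counted up to time $j$ modulo $\mu$, so the choice commits the rule to a phase. The last period of the round is hidden at that moment, and we adapt it to the choice. The optimum then gains an additional amount unless the rule keeps choosing the same phase in absolute time. All rounds look alike from the hub, so the rule can do this only by counting.

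### 4.1. Description of the instances.

The parameters are an integer $\Delta\ge1$ and reals $\delta>0$ and $S$ with
$$2\Delta\le\mu,\qquad K\delta\le\Delta,\qquad S\ge\lambda\mu.\tag{5}$$
Put $L=\mu+\Delta$ and $A=S+\Delta+\delta$. A round has $L$ periods, and the rule will pay $A$ per round. Let $\|t\|$ be the distance from $t\in\mathbb Z$ to the nearest multiple of $\mu$. We use the $\mu$-periodic tent function
$$\beta(t)=\delta\max\{0,\,1-\|t\|/\Delta\}.$$
Its increments have absolute value at most $\delta/\Delta\le1$.

Within a round, the periods are numbered $0,\dots,L-1$, and period $t$ runs from time $t$ to time $t+1$. A *track* is a non-decreasing function $U:\{0,\dots,L-1\}\to\mathbb R$. Following it in period $t\le L-2$ costs $U(t+1)-U(t)$. There are two kinds of tracks.

*Options.* For $j\in\{0,\dots,\mu-1\}$, let
$$O_j(0)=0,\qquad O_j(t)=t+\delta-\beta(t-j)\quad(1\le t<L).$$
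These are tracks, and $\min_jO_j(t)=t$ for every $t$.

*Side tracks.* These form a finite family $\mathcal Y$ of tracks with
$$\mu/\lambda\le Y(t+\mu)-Y(t)\le\mu\qquad(Y\in\mathcal Y,\ 0\le t<\Delta).\tag{6}$$
Call a function $y:\mathbb Z\to\mathbb R$ a *load* if it is a finite sum of integer translates of $\beta$ and satisfies
$$y(t)\le K\delta,\qquad y(t+1)-y(t)\ge-1\qquad\text{for all }t.$$
The zero function is a load, and translates of loads are loads. There are finitely many loads, since each translate of $\beta$ can occur at most $K$ times. For each load $y$, the track
$$Y^y(t)=\big(t+y(t)\big)/\lambda$$
satisfies (6). We require that $\mathcal Y$ contains all tracks $Y^y$. Its other members are specified in Section 4.3.

The states at time $0$ of a round are the *hub* and the side tracks. At the times $1,\dots,L-1$, the states are the options and the side tracks. In period $0$, any option can be entered from the hub. Apart from this choice, every track must be followed through period $L-2$. These $L-1$ periods are the same in all rounds.

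Period $L-1$ depends on the *type* $j\in\{0,\dots,\mu-1\}$ of the round. For $\Delta\le t<L$, define
$$\zeta_j(t)=\frac{S+\beta(t-j)}{\lambda},\qquad w^j_{U,Y}(t)=\zeta_j(t)+U(t)-Y(t-\Delta).$$
The transitions of period $L-1$ are as follows.

- Option $O_j$ leads only to the hub of the next round, at cost $A-O_j(L-1)$.
- Every other option or side track $U$ leads to every side track $Y$ of the next round, at cost
$$B_j(U,Y)=\max_{\Delta\le s<L}w^j_{U,Y}(s)-U(L-1)+Y(0).\tag{7}$$

The first cost is positive because $O_j(L-1)\le L-1+\delta<A$. For the second, take $s=L-1$ in (7). By (5), (6) and the monotonicity of $Y$,
$$B_j(U,Y)\ge S/\lambda-\big(Y(\mu-1)-Y(0)\big)\ge0.$$

We call $\mathcal Y$ *sufficient* if the following holds. For every type $j$, every option or side track $U$ other than $O_j$, and every $\Delta\le t<L$, there is a $Y\in\mathcal Y$ with
$$w^j_{U,Y}(s)-w^j_{U,Y}(t)\le\varepsilon S/\lambda\qquad\text{for all }\Delta\le s<L.\tag{8}$$

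**Lemma 2.** *If $\mathcal Y$ is sufficient, then every infinite succession of rounds is admissible, whatever their types.*

*Proof.* Consider a window that starts at time $t$ of a round of type $j$.

If $t<\Delta$, the window does not contain period $L-1$. Its optimal value from the hub (for $t=0$) or from an option (for $t\ge1$) is exactly $\mu$. From a side track, the value lies in $[\mu/\lambda,\mu]$ by (6). So (A5) holds for this window.

If $t\ge\Delta$, the window ends at time $t-\Delta\le\mu-1$ of the next round. Its optimal value from $O_j$ is
$$A-O_j(t)+\min_kO_k(t-\Delta)=S+\beta(t-j)=\lambda\zeta_j(t).$$
From any other track $U$, the solution that continues on $Y$ costs
$$U(L-1)-U(t)+B_j(U,Y)+Y(t-\Delta)-Y(0)=\zeta_j(t)+\max_sw^j_{U,Y}(s)-w^j_{U,Y}(t).$$
This is at least $\zeta_j(t)$ for every $Y$. By (8), it is at most $\zeta_j(t)+\varepsilon S/\lambda\le\lambda\zeta_j(t)$ for some $Y$. Thus the optimal values from all start states lie in $[\zeta_j(t),\lambda\zeta_j(t)]$, which gives (A5).

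Only finitely many different periods occur, and every window costs at least $\mu/\lambda$. This gives (A6). □

### 4.2. Application of a rule to the instances.

The next lemma is the only place where the bound on the memory of the rule is used.

**Lemma 3.** *Assume (5), and let $\mathcal Y$ be sufficient. Let $N\ge1$ be an integer such that*
$$\|k\ell\Delta\|\ge\Delta\qquad\text{for all }1\le\ell\le K\text{ and }1\le k<N.\tag{9}$$
*Then*
$$R(\mu,K,\varepsilon)\ge\frac{\lambda}{1-(1-1/N)\,\delta/A}.\tag{10}$$

*Proof.* Fix a $K$-state rule. We begin with the prelude of Example 1, with the hub as the bad state and $Y^0$ as the good state.

*The types.* Suppose that the rule starts a round at the hub. It sees the periods $0,\dots,\mu-1$ of that round. These do not depend on the type, since $L-1\ge\mu$. Its option $O_j$ is therefore determined by its memory state. We give the round the type $j$. The rule then has no further choice, pays $A$, and starts the next round at the hub. By Lemma 2 and Example 1, the resulting sequence is admissible.

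The windows seen during a round extend at most to period $\mu-2$ of the next round. Hence they depend only on the current type. It follows that the memory state at the start of the next round is a fixed function of the memory state at the start of the current one. From some round on, the memory states, and with them the types, are therefore periodic with a period $\ell\le K$.

*The loads.* Divide the periodic part into batches of $M=\ell N$ rounds. Let $j_0,\dots,j_{M-1}$ be the types in one batch. Define $y_0=0$ and
$$y_{i+1}(t-\Delta)=y_i(t)+\beta(t-j_i)\qquad(t\in\mathbb Z,\ 0\le i<M).\tag{11}$$
Then $y_i$ is the sum of the tents with centers $j_h+(h-i)\Delta$ for $0\le h<i$. We claim that $y_0,\dots,y_M$ are loads and are bounded by $\ell\delta$.

Group the tents by $h\bmod\ell$. Within one group, $j_h$ is constant. By (9), the centers $c,c'$ of any two tents of the group satisfy $\|c-c'\|\ge\Delta$. Fix $t$, and read the following congruences modulo $\mu$. At most one center of the group has $t-c\equiv a$ with $0\le a<\Delta$. At most one has $c-t\equiv b$ with $0<b<\Delta$. All other tents of the group vanish at $t$.

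If both centers exist, then $a+b\ge\Delta$, so the two tents contribute $\delta(2-(a+b)/\Delta)\le\delta$. Hence the group contributes at most $\delta$ at $t$ in every case. Only a tent with a center of the first kind can decrease from $t$ to $t+1$, and it decreases by $\delta/\Delta$. Summing over the $\ell$ groups gives
$$y_i(t)\le\ell\delta\le K\delta,\qquad y_i(t+1)-y_i(t)\ge-\ell\delta/\Delta\ge-1.$$
This proves the claim.

*A cheap solution.* By (7), following $Y^y$ through a round of type $j$ and then moving to $Y^{y'}$ costs
$$\frac1\lambda\Big(S+\Delta+\max_{\Delta\le s<L}\{\beta(s-j)+y(s)-y'(s-\Delta)\}+y'(0)-y(0)\Big).\tag{12}$$
Take the good lane of the prelude, and stay on $Y^0$ until the periodic part begins. In each batch, use the tracks $Y^{y_0},\dots,Y^{y_{M-1}}$ and then return to $Y^0$.

By (11), the maximum in (12) is $0$ in all rounds of the batch except the last. In the last round it is at most $\max y_M\le\ell\delta$. The terms $y'(0)-y(0)$ sum to $0$ over the batch. So the batch costs at most
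$$\frac{M(S+\Delta)+\ell\delta}{\lambda}=\frac M\lambda\Big(A-\Big(1-\frac1N\Big)\delta\Big),$$
whereas the rule pays $MA$. Letting the number of batches tend to infinity proves (10). □

**Observation 1.** *Condition (9) holds in each of the following cases.*

*(i) $\Delta=1$ and $N=\mu/d$, where $d$ is the largest divisor of $\mu$ with $d\le K$.*

*(ii) $K\Delta\le\mu$ and $N=\lfloor\mu/(K\Delta)\rfloor$.*

*Proof.* In case (i), the additive order of $\ell$ modulo $\mu$ is $\mu/\gcd(\ell,\mu)$. This is at least $\mu/d$, because $\gcd(\ell,\mu)$ divides $\mu$ and is at most $K$. In case (ii), we have $\Delta\le k\ell\Delta\le(N-1)K\Delta\le\mu-\Delta$. □

### 4.3. Choice of the side tracks.

It remains to find sufficient families for which $\delta/A$ is large. A simple family works whenever $\delta\le\varepsilon S$.

**Lemma 4.** *If (5) holds and $\delta\le\varepsilon S$, then a sufficient family exists.*

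*Proof.* Let $\mathcal Y$ consist of the tracks $Y^y$ and the tracks $E_k(t)=t-\beta(t-k)$, with $k$ taken modulo $\mu$. The latter are non-decreasing and satisfy (6).

For $U=Y^y$, choose $Y=Y^{y(\cdot+\Delta)}$. For $U=O_k$ or $U=E_k$, choose $Y=E_{k-\Delta}$. In each case, $U(t)-Y(t-\Delta)$ is constant for $\Delta\le t<L$. So $w^j_{U,Y}$ differs from $\zeta_j$ by a constant, and it varies by at most $\delta/\lambda\le\varepsilon S/\lambda$. □

To meet Theorem 1 exactly, we need the slightly larger value $\delta=\varepsilon(S+1)$. For this we also use the slack that (A5) leaves in the first window of each round.

**Lemma 5.** *Let $\varepsilon\le1/(4K\mu)$, $\Delta=1$, $S=\lambda\mu$ and $\delta=\varepsilon(S+1)$. Then (5) holds, and a sufficient family exists.*

*Proof.* Since $\mu\ge2$, we have $\lambda\le9/8$ and $S+1\le13\mu/8$. Thus $K\delta\le13/32$, and (5) holds. Together with $\varepsilon\mu\le1/4$, this gives
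$$\max\{K\delta,\ \varepsilon\mu+\lambda\delta\}\le\tfrac14+\tfrac98\cdot\tfrac{13}{32}<\tfrac34\le1-\varepsilon\mu.\tag{13}$$

Tracks are now defined on $\{0,\dots,\mu\}$. For $b\in\{0,\dots,\mu-1\}$, let
$$D_b(t)=\frac{t-h_b(t)}{\lambda},\qquad h_b(t)=\begin{cases}1-\varepsilon t&\text{if }t\equiv b\pmod\mu,\\0&\text{otherwise.}\end{cases}$$
As $0\le h_b\le1$, these functions are non-decreasing. The difference $D_b(\mu)-D_b(0)$ equals $\mu/\lambda$ for $b\ne0$ and $(\mu+\varepsilon\mu)/\lambda=\mu$ for $b=0$. So (6) holds. Let $\mathcal Y$ consist of all $Y^y$ and all $D_b$.

For an option or side track $U$, put $u(t)=\lambda U(t)-t$. We claim that
$$u(s)-u(t)\le1-\varepsilon t\qquad(1\le s,t\le\mu).\tag{14}$$
For $U=D_b$, this holds because $u=-h_b$. For $U=Y^y$, the values of $u$ lie in $[0,K\delta]$. For $U=O_k$, we have $u(t)=\varepsilon t+\lambda(\delta-\beta(t-k))\in[0,\varepsilon\mu+\lambda\delta]$. In the last two cases, (14) follows from (13).

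Given $j$, $U$ and $t\in\{1,\dots,\mu\}$, choose $Y=D_{t-1}$. Let $s\in\{1,\dots,\mu\}$ with $s\ne t$. Then $h_{t-1}(s-1)=0$, and (14) yields
$$\lambda\big(w^j_{U,Y}(s)-w^j_{U,Y}(t)\big)=\beta(s-j)-\beta(t-j)+u(s)-u(t)-\big(1-\varepsilon(t-1)\big)\le\delta-\varepsilon=\varepsilon S.$$
This is (8). □

We can now determine the optimal ratio.

**Theorem 2.** *Let $\mu\ge2$, $K\ge1$ and $0<\varepsilon\le1/(4K\mu)$. Let $d$ be the largest divisor of $\mu$ with $d\le K$. Then*
$$R(\mu,K,\varepsilon)=\frac{(1+\varepsilon)^2}{1+\varepsilon d/\mu}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, use the parameters of Lemma 5 and $N=\mu/d$, as allowed by Observation 1(i). Then $A=\lambda(S+1)$ and $\delta/A=\varepsilon/\lambda$. Lemma 3 gives
$$R(\mu,K,\varepsilon)\ge\frac{\lambda^2}{\lambda-(1-d/\mu)\varepsilon}=\frac{\lambda^2}{1+\varepsilon d/\mu}.\qquad\square$$

For fixed $\mu$ and $K$, the optimal ratio is thus $1+(2-d/\mu)\varepsilon+O(\varepsilon^2)$. Table 1 shows how the coefficient depends on the divisors of $\mu$.

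| $K$ | 1 | 2 | 3 | 4–5 | 6–11 | 12 | $\ge13$ |
|---|---|---|---|---|---|---|---|
| $\mu=12$ | 23/12 | 11/6 | 7/4 | 5/3 | 3/2 | 1 | 1 |
| $\mu=13$ | 25/13 | 25/13 | 25/13 | 25/13 | 25/13 | 25/13 | 1 |

TABLE 1. The limit of $(R(\mu,K,\varepsilon)-1)/\varepsilon$ as $\varepsilon\to0$.

The last result needs no relation between $\varepsilon$ and $\mu$.

**Theorem 3.** *Let $\mu\ge2$, $K\ge1$ and $\varepsilon>0$.*

*(a) $R(\mu,K,\varepsilon)=1+\varepsilon$ if $K\ge\mu$, and $R(\mu,K,\varepsilon)>1+\varepsilon$ if $K<\mu$.*

*(b) $R(\mu,K,\varepsilon)\ge1+2\varepsilon-6K^2\varepsilon^2-3K\varepsilon/\mu$.*

*Proof.* (a) For $K\ge\mu$, combine Example 1 with Theorem 1 for $d=\mu$. For $K<\mu$, take $\Delta=1$, $S=\lambda\mu$ and $\delta=\min\{1/K,\varepsilon S\}$. Lemma 4 applies, and Observation 1(i) allows $N=\mu/d\ge2$. The right-hand side of (10) is then larger than $\lambda$.

(b) If $6K^2\varepsilon+3K/\mu\ge1$, the claim follows from Example 1. Otherwise $\varepsilon<1/6$, and we take
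$$S=2\mu,\qquad\delta=2\varepsilon\mu,\qquad\Delta=\lceil K\delta\rceil.$$
Put $\gamma=K\Delta/\mu$. Then $\gamma\le2K^2\varepsilon+K/\mu<1/3$. So (5) holds and Lemma 4 applies. By Observation 1(ii), we may take $N=\lfloor1/\gamma\rfloor\ge1/(2\gamma)$. Since $\delta\le\Delta\le\gamma\mu$, we have $A\le2\mu(1+\gamma)$, and hence $\delta/A\ge\varepsilon(1-\gamma)$. Now (10) gives
$$R(\mu,K,\varepsilon)\ge\lambda+\Big(1-\frac1N\Big)\frac\delta A\ge1+\varepsilon+\varepsilon(1-2\gamma)(1-\gamma)\ge1+2\varepsilon-3\gamma\varepsilon.$$
Inserting the bound on $\gamma$ completes the proof. □

For fixed $K$, Theorems 1 and 3(b) show that $(R(\mu,K,\varepsilon)-1)/\varepsilon$ tends to $2$ whenever $\varepsilon\to0$ and $\mu\to\infty$, at any relative speed.

## 5. Conclusion, Outlook

Among deterministic rules for admissible sequences, the guarantee $1+\varepsilon$ of Glomb et al. (2022) cannot be lowered, and it cannot be reached with fewer memory states than a counter modulo $\mu$ has. Giving up memory altogether costs at most one more factor $1+\varepsilon$ in the long run. For $\varepsilon\le1/(4K\mu)$, we have determined the whole trade-off between these two extremes.

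Several questions remain. We do not know the exact ratio for $K<\mu$ and larger $\varepsilon$, and our lower bounds do not cover randomized rules. The instances are abstract finite-state problems with irreversible decisions, so smaller ratios may be possible for lot-sizing, for tail assignment, or under controllability assumptions. Finally, the prices (2) involve worst start states, which may be expensive to find. It would be useful to know whether prices that are easier to compute give the same guarantee.
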